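# The worst-case trade-off between offline and online solves in affine PDE-constrained parametric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many high-fidelity solves an offline stage can save when a parametric optimization problem is solved for varying targets. We consider strongly convex tracking functionals and deterministic algorithms with black-box access to an abstract coercive operator. The operator is affine in a fixed number $p$ of the $d$ parameters. Let $e^{-L}$ be the required accuracy on the optimal parameter, let $n$ be the offline budget, and suppose $\Lambda=L/(1+(n/d)^{1/p})\ge1$. In the worst case, the least number $k$ of online queries satisfies $1+k\asymp\Lambda$ if $\Lambda\le d$, and $1+k\asymp d\,(1+\log(\Lambda/d)/\log 2d)$ otherwise. For $T$ targets known in advance, $d\ge p+4$, and $L$ large but bounded by a fixed power of $d$, the least total number of queries is of order
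$$\min\{TL,\ Td,\ (TL)^{p/(p+1)}d^{1/(p+1)},\ dL^p\}.$$
A reduced basis method with adjoint-based high-fidelity corrections attains these bounds. The lower bounds allow state and adjoint solves with arbitrary right-hand sides.

## 1 Introduction

Control and identification problems are often solved many times, with one state equation and changing data. Reduced basis (RB) methods exploit this by moving the high-fidelity solves to an offline stage. Manzoni and Pagani [10], extending [6], developed a certified adjoint-based method of this kind. They measured the break-even between offline and online costs, and pointed out that the gain increases when the basis is reused for new targets. Their descent method makes no online high-fidelity solve. Their certificate for the optimal parameter, however, needs a high-fidelity Hessian, which takes $d+2$ solves [10, Sects. 3.4 and 5.4].

In this paper we ask how large the gain from reuse can be, and how the solves should be divided between the two stages. We consider
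$$\min_{\mu\in\mathcal P}\ J_z(\mu)=\tfrac12\|Cu(\mu)-z\|^2\qquad\text{s.t.}\qquad A(x)u(\mu)=f_0+G\mu .\tag{$\mu$-OP}$$
Here $z$ is the target and $\mu=(x,y)\in\mathbb R^d$. The $p$ components of $x$ affect the operator, whereas $y$ only affects the load.

Several methods mix reduced and high-fidelity evaluations. Among them we mention model management [1], progressive bases [16], trust-region RB methods [13, 9] and solver-assisted surrogates [8]. These works provide convergence results or observed savings, but no lower bounds. Pan et al. [12] obtain matching bounds on the number of stored solutions needed to warm-start a prescribed iteration, such as projected gradient descent. Lower bounds for arbitrary algorithms are classical for a single convex problem [11] and for scalar root-finding [3]; see [5] for linear systems. They do not involve an offline stage. To our knowledge, no bound for arbitrary algorithms relates the offline and online costs of ($\mu$-OP).

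For deterministic algorithms, fixed $p$, and the class of problems of Sect. 2:

1. we determine, up to constants, the worst-case online cost for a given offline budget, for every $d\ge p$ (Theorem 2.1);
2. we show that knowing all targets in advance and sharing solves among them gains at most a constant factor over the best offline/online splitting, if $d\ge p+4$ and $L$ is large but at most a fixed power of $d$ (Theorem 2.2);
3. we exhibit a regime in which the best splitting beats both a purely reduced online stage and independent high-fidelity optimizations by a power of $d$ (Remark 6.1).

Sect. 2 describes the model and states the results. Sect. 3 gives the upper bounds. Sects. 4 and 5 give two lower bounds, which are the main contribution. These are combined in Sect. 6.

## 2 Problem setting

Let $X$ and $\mathcal Z$ be real Hilbert spaces of unrestricted dimension, with $X$ identified with its dual. Let $d=p+D$, with $p\ge1$ and $D\ge0$, and set
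$$\mathcal P=[-1,1]^p\times\{y\in\mathbb R^D:\|y\|\le1\},\qquad A(x)=A_0+\sum_{i=1}^px_iA_i .$$
Norms on $\mathbb R^d$ are Euclidean. Fix $\kappa\ge2$. We call a problem *admissible* if:

- **(A1)** $\langle A(x)v,v\rangle\ge\kappa^{-1}\|v\|^2$ and $\|A(x)\|\le\kappa$ for all $v\in X$ and $x\in[-1,1]^p$;
- **(A2)** $f_0\in X$, $G:\mathbb R^d\to X$, $C:X\to\mathcal Z$ and $z\in\mathcal Z$ have norm at most $\kappa$;
- **(A3)** $\nabla^2J_z\succeq\kappa^{-1}I$ on $\mathcal P$.

The minimizer is denoted by $\hat\mu$. The positive constants $c,K$, and those implied by $\lesssim$ and $\asymp$, depend only on $p$ and $\kappa$. They may change from line to line.

An algorithm knows $f_0$, $G$ and $C$. A *query* returns one of
$$A(x)^{-1}w,\qquad A(x)^{-*}w,\qquad A_iw,\qquad A_i^*w,$$
for freely chosen $x\in[-1,1]^p$, $w\in X$ and $0\le i\le p$. Algorithms are deterministic and adaptive, and all other computations are exact and free. The model thus covers snapshots, sensitivities, Galerkin matrices and residual norms. By the adjoint formulas of [10, Sect. 3], a gradient of $J_z$ costs $p+2$ queries and a Hessian costs $d+2p+2$.

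We study two quantities, writing $L=\log(1/\varepsilon)$.

- An *offline/online algorithm* makes at most $n$ queries, then receives $z$, and makes at most $k$ further queries. We denote by $k(n,\varepsilon)$ the least $k$ for which such an algorithm locates $\hat\mu$ within $\varepsilon$ for every admissible problem.
- A *batch algorithm* receives at the outset $T$ admissible targets for one state equation. We denote by $N(T,\varepsilon)$ the least total number of queries that always suffices to locate all $T$ minimizers within $\varepsilon$.

**Theorem 2.1.** *Let $d\ge p$, $n\ge0$ and $L\ge1$. Set $m=1+(n/d)^{1/p}$ and $\Lambda=L/m$. If $\Lambda\ge1$, then*
$$1+k(n,\varepsilon)\asymp g_d(\Lambda):=\begin{cases}\Lambda,&\Lambda\le d,\\[2pt] d\Big(1+\dfrac{\log(\Lambda/d)}{\log 2d}\Big),&\Lambda\ge d.\end{cases}$$
*If $n\ge KdL^p$, then $k(n,\varepsilon)=0$.*

**Theorem 2.2.** *There is $L_0=L_0(p,\kappa)$ such that, for $d\ge p+4$, $T\ge1$ and $L\ge L_0$,*
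$$N_*\lesssim N(T,\varepsilon)\lesssim\Big(1+\frac{\log L}{\log d}\Big)N_*,\qquad N_*=\min\big\{TL,\ Td,\ (TL)^{\frac p{p+1}}d^{\frac1{p+1}},\ dL^p\big\}.$$
*The upper bound is attained by an offline/online algorithm that treats the targets separately.*

The lower bounds use attainable targets, as in the experiments of [10]. The hard operators are nonsymmetric and are not differential operators. The bounds therefore limit methods whose guarantees rest on coercivity and the affine decomposition, and say nothing about methods that exploit the locality of a particular PDE.

## 3 Reduced basis method with high-fidelity corrections

This section uses known ingredients: analytic parameter dependence (see [4]), first-order model correction [1], and Newton steps with a frozen Hessian [14, 2]. We check that their constants do not depend on $d$.

### 3.1 Offline stage

For $r\ge2$, let $X_r$ be spanned by $A(x)^{-1}f_0$ and $A(x)^{-1}Ge_i$, $1\le i\le d$, where $x$ runs over the tensor grid of $r^p$ Chebyshev points. These snapshots and their Galerkin matrices cost at most $(p+2)(d+1)r^p$ queries. Let $J_{z,r}$ be the cost evaluated at the Galerkin solution in $X_r$.

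**Proposition 3.1.** *Under (A1) and (A2), the gradient and the Hessian of $J_z-J_{z,r}$ have norm at most $\vartheta_r=Ke^{-cr}$ on $\mathcal P$.*

*Proof.* By (A1), $\|A_i\|\le\kappa$. Hence $\operatorname{Re}\langle A(x)v,v\rangle\ge\|v\|^2/(2\kappa)$ for complex $x$ in a product of Bernstein ellipses with parameter $R=R(p,\kappa)>1$. On this set, $\mathcal S(x)=A(x)^{-1}[f_0,G]$ and its Galerkin counterpart $\mathcal S_r(x)$ are holomorphic, with operator norm at most $K$.

The Chebyshev coefficient of $\mathcal S$ with multi-index $\nu$ has norm at most $KR^{-|\nu|}$. Interpolation maps each Chebyshev polynomial to one of no larger degree [15, Chs. 4 and 8]. Therefore the interpolation error is at most $KR^{-r/2}$ on the product of the ellipses with parameter $\sqrt R$.

The interpolant has range in the complexification of $X_r$, so Céa's lemma gives the same bound for $\mathcal S-\mathcal S_r$. Cauchy's estimates extend it to the first two derivatives on $[-1,1]^p$. Since $u(\mu)=\mathcal S(x)(1,\mu)$, the claim follows. □

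### 3.2 Online stage

Given a model $\Phi\in C^2(\mathcal P)$ and a compact convex set $\mathcal B\subset\mathcal P$, a *correction* of $\mu\in\mathcal B$ is a point
$$\mu^+\in\arg\min_{\nu\in\mathcal B}\ \Phi(\nu)+\nabla(J_z-\Phi)(\mu)\cdot\nu .$$
It costs one high-fidelity gradient.

**Lemma 3.2.** *For an admissible problem, suppose that $\hat\mu\in\mathcal B$ and $\|\nabla^2(J_z-\Phi)\|\le\vartheta\le1/(2\kappa)$ on $\mathcal B$. Then $\|\mu^+-\hat\mu\|\le4\kappa\vartheta\|\mu-\hat\mu\|$.*

*Proof.* Let $e$ and $e_+$ be the errors of $\mu$ and $\mu^+$. Set $\mathcal R(\nu)=(J_z-\Phi)(\nu)-\nabla(J_z-\Phi)(\mu)\cdot\nu$. Then $\mu^+$ minimizes $J_z-\mathcal R$, and $\|\nabla\mathcal R(\nu)\|\le\vartheta\|\nu-\mu\|$. By (A3),
$$\frac{e_+^2}{2\kappa}\le J_z(\mu^+)-J_z(\hat\mu)\le\mathcal R(\mu^+)-\mathcal R(\hat\mu)\le\vartheta e_+\Big(e+\frac{e_+}2\Big).$$
Rearranging gives the claim. □

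**Proposition 3.3.** *The upper bounds of Theorem 2.1 hold.*

*Proof.* Take the largest integer $r\ge0$ with $(p+2)(d+1)r^p\le n$. Let $r_0$ be a sufficiently large constant.

If $r\ge r_0$, then $r\asymp m$. Start from a minimizer of $J_{z,r}$. Its error $e$ satisfies $e^2/(2\kappa)\le\vartheta_re$. After $j$ corrections with $\Phi=J_{z,r}$ and $\mathcal B=\mathcal P$, the error is at most
$$(4\kappa\vartheta_r)^{j+1}\le e^{-cm(j+1)}.$$
In particular, $j=0$ suffices when $n\ge KdL^p$.

If $r<r_0$, then $m\le K$, and $j$ projected gradient steps give error at most $Ke^{-cj}$. In both cases, accuracy $e^{-L'}$ with $L'\ge m$ costs at most $KL'/m$ online queries. This settles the case $\Lambda\le d$.

For $\Lambda>d$, first spend $Kd$ queries to reach a point $\mu^0$ with error at most $\varrho=\min\{e^{-md},\varrho_0\}$, where $\varrho_0$ is a small constant. Let $\Phi$ be the quadratic Taylor polynomial of $J_z$ at $\mu^0$. Let $\mathcal B$ be the part of $\mathcal P$ within distance $\varrho$ of $\mu^0$.

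The third derivative of $J_z$ has norm at most $K$, so Lemma 3.2 applies with $\vartheta=K\varrho$. After $d$ corrections the error is at most $(K\varrho)^d\varrho\le\varrho^{1+d/2}$. This cycle costs at most $Kd$ queries, and $\lceil\log(\Lambda/d)/\log(1+d/2)\rceil$ cycles suffice. □

## 4 A lower bound for several targets

In all our hard problems, the map from parameters to observations is close to the identity.

**Lemma 4.1.** *There is $\eta=\eta(p)\in(0,1/4]$ with the following property. Let $f_0=0$, $\mathcal Z=\mathbb R^d$, $\|G\|,\|C\|\le2$, and $A(x)=I-B(x)$ with $\|B(x)\|\le1/2$ on $[-1,1]^p$. Suppose that*
$$CA(x)^{-1}G=I+\Psi(x),$$
*where $\Psi$ is a polynomial with $\|\Psi(x)\|\le\eta$ for all complex $x$ with $\max_i|x_i|\le2$. Then $\mu\mapsto\Psi(x)\mu$ is $\frac12$-Lipschitz on $\mathcal P$, and every target with $\|z\|\le3/4$ is admissible. The minimizer is the unique solution in $\mathcal P$ of $(I+\Psi(x))\mu=z$, and $\|\hat\mu-z\|\le1/8$.*

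*Proof.* By Cauchy's estimates, $\Psi(x)\mu$ and its first two derivatives are bounded on $\mathcal P$ by $\eta$ times a constant depending on $p$. For small $\eta$, the map $\mu\mapsto z-\Psi(x)\mu$ is thus a contraction of $\mathcal P$ into the ball of radius $1/8$ about $z$. This ball lies in $\mathcal P$. Moreover, $\nabla^2J_z=I+O(\eta)\succeq I/2$. Assumptions (A1) and (A2) are immediate. □

We will encode the targets as linear systems whose matrices are the diagonal blocks of one unknown matrix. The difficulty is that a single query may involve every block, and that the algorithm may distribute its effort unevenly.

Let $H=H_1\oplus\dots\oplus H_M$, with $H_a=\mathbb R^D$ and orthogonal projections $P_a$. We call a subspace $E$ *graded* if $P_aE\subset E$ for all $a$. We write $P_E$ and $P_E^\perp$ for the projections onto $E$ and $E^\perp$.

### 4.1 Localization of adjoint queries

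The next argument resembles the determinant argument behind strong rank-revealing factorizations [7].

**Lemma 4.2.** *Suppose that a subspace $U\subset H$ grows from $\{0\}$ by one vector at a time. One can maintain an increasing graded subspace $E$ such that, after every insertion,*
$$\|P_Eu\|^2\ge\frac{\|u\|^2}{2M^2}\qquad\forall u\in U.\tag{1}$$
*During the first $j$ insertions, at most $2j$ dimensions are added to $E$ for this purpose. Other graded enlargements of $E$ may be made at any time.*

*Proof.* Let $\mathbf U$ be an orthonormal basis matrix of $U$, and set $\Gamma=\det(\mathbf U^TP_E\mathbf U)\le1$. Initially $\Gamma=1$, and enlarging $E$ cannot decrease it. If $Q$ has $\dim U$ orthonormal columns in $E$, then $\det(Q^T\mathbf U)^2\le\Gamma$, with equality when they span $P_EU$.

*Insertion.* Let $u\perp U$ be the new unit vector, and let $Q$ be an orthonormal basis of $P_EU$. Put
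$$u'=u-\mathbf U(Q^T\mathbf U)^{-1}Q^Tu .$$
Then $\|u'\|\ge1$ and $Q^Tu'=0$. Add to $E$ the largest block component of $P_E^\perp u'$. For the enlarged space, $\|P_Eu'\|^2\ge1/M$ and $Q^TP_Eu'=0$. Appending the normalized vector $P_Eu'$ to $Q$ gives a block triangular determinant. Hence the new value of $\Gamma$ is at least the old one divided by $M$.

*Repair.* Suppose that a unit vector $u\in U$ violates (1). Add to $E$ the normalized largest block component $e$ of $P_E^\perp u$. Then $\langle e,u\rangle^2\ge1/(2M)$. By Cauchy–Schwarz, and with $P_E$ denoting the old projection, $\Gamma$ is multiplied by
$$1+e^T\mathbf U(\mathbf U^TP_E\mathbf U)^{-1}\mathbf U^Te\ \ge\ 1+\frac{\langle e,u\rangle^2}{\|P_Eu\|^2}\ \ge\ 1+M .$$
Repeat until (1) holds. Since $\Gamma\le1$, the number of repairs never exceeds the number of insertions. □

### 4.2 Systems defined by diagonal blocks

For a matrix $W$ on $H$, put $W^\flat=\sum_aP_aWP_a$. Let $\bar z_1,\dots,\bar z_T$ be orthogonal vectors of norm $1/2$, with the same number of them in each block. For $0<\delta\le1/4$ and $\|W\|\le1$, define
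$$R=(I+\delta W^\flat)^{-1},\qquad y_t=R\bar z_t .$$
Then $\|R\|\le4/3$ and $\|y_t\|\le1$.

**Proposition 4.3.** *Let $MD\ge3T+11N$ and $\beta=\delta/(16M^3)$. For every deterministic algorithm making $N$ products with $W$ or $W^T$, there is a $W$ with $\|W\|\le1$ for which the error on some $y_t$ is at least $\frac13\beta^{1+2N/T}$.*

*Proof.* We build $W$ while answering the queries, starting from $W=0$.

*Step 1: invariants.* Let $V$ be the span of the vectors multiplied by $W$ so far. We also maintain a space $U$ containing all vectors multiplied by $W^T$, and a graded space $E$ that satisfies (1) and contains all $\bar z_t$. At all times
$$W=\sum_j\tau_jw_jv_j^T,\qquad|\tau_j|\le1,$$
with orthonormal $v_j\in V$ and orthonormal $w_j\in U\cap E$. Thus $\|W\|\le1$. Since $E$ is graded, it contains the range of $W^\flat$. It therefore contains the range of $R-I$ and every $y_t$.

Each query will insert at most one vector into $U$. It will add at most one dimension to $E$, apart from those required by Lemma 4.2. Consequently $\dim(V+E)\le T+4N$ throughout.

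Call block $a$ *open* for a subspace $Z$ if some unit vector of $H_a$ has distance at least $1/2$ from $Z$. A block that is not open satisfies $\operatorname{tr}(P_aP_Z)\ge3D/4$, and it does not reopen when $Z$ grows. If $\dim Z\le T+4N$, the number of such blocks is at most $4(T+4N)/(3D)\le M/2$.

We discard targets when their block ceases to be open. Let $Y$ be the matrix whose columns are the remaining $y_t$. Our potential $\omega$ is the volume spanned by the columns of $P_V^\perp Y$. Initially $\omega=2^{-T}$. Discarding columns cannot decrease $\omega$, because they have norm at most one.

*Step 2: rank-one updates.* Let $v\perp V$ be a unit vector, and let block $a$ be open for
$$Z=V+\operatorname{span}\{v\}+E .$$
Since $E$ is graded, there are unit vectors $\xi\in H_a\cap E^\perp$ and $\zeta\perp Z$ with $\langle\zeta,\xi\rangle\ge1/2$.

By (1), the functional $P_Eu\mapsto-\langle\xi,u\rangle$ on $P_EU$ has norm at most $\sqrt2M$. Hence there is $e\in E$ with $\xi+e\perp U$ and $\|\xi+e\|\le2M$. The vector $w=(\xi+e)/\|\xi+e\|$ satisfies
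$$w\perp U,\qquad\langle\zeta,w\rangle\ge\frac1{4M}.$$
For $|\tau|\le1$, the matrix $W+\tau wv^T$ has norm at most one and agrees with all previous answers.

Set $\sigma_b=v^TRP_bw$ and $\theta_b=\tau\delta/(1+\tau\delta\sigma_b)$. Since $R$ is block diagonal, $\delta\sum_b|\sigma_b|\le1/3$. For a target in block $b$, the Sherman–Morrison formula gives
$$y_t(\tau)=y_t-\theta_b\,(v^Ty_t)\,RP_bw.\tag{2}$$
We have $\zeta^Ty_t=0$ and $\zeta^TR=\zeta^T$. Also, $\zeta^TP_bw$ vanishes for $b\ne a$ and equals $\langle\zeta,w\rangle$ for $b=a$. Therefore
$$\zeta^Ty_t(\tau)=-\theta_a\langle\zeta,w\rangle\,v^TP_ay_t\qquad\text{for every }t.\tag{3}$$

*Step 3: answering a query.* A product with $W^T$ is answered using the current matrix, and its argument is inserted into $U$. A product with $W$ whose argument lies in $V$ is also answered using the current matrix. Neither changes $\omega$.

Otherwise, the query adds a unit direction $v\perp V$. Discard the blocks that are not open for $Z=V+\operatorname{span}\{v\}+E$. Let $Q$ be an orthonormal basis matrix for the range of $P_V^\perp Y$, so that $|\det(Q^TY)|=\omega$.

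If $\|Q^Tv\|^2\le1/2$, keep $W$. Adding $v$ to $V$ then multiplies $\omega$ by at least $2^{-1/2}\ge\beta$.

If $\|Q^Tv\|^2>1/2$, consider the numbers
$$\lambda_a=v^TP_aY(Q^TY)^{-1}Q^Tv .$$
They vanish for discarded blocks. Since $v^TY=v^TQQ^TY$, they sum to $\|Q^Tv\|^2$. Choose an open block with $\lambda_a\ge1/(2M)$ and apply Step 2. Define
$$\Delta(\tau)=\det\begin{pmatrix}Q^TY(\tau)&Q^Tv\\ \zeta^TY(\tau)&0\end{pmatrix}.$$
After $v$ is added to $V$, the potential equals the volume of $P_V^\perp[Y(\tau),v]$. The columns of $[Q,\zeta]$ are orthonormal and orthogonal to $V$, and $\zeta^Tv=0$. Hence this volume is at least $|\Delta(\tau)|$.

By (3) and the Schur complement formula,
$$\Delta(0)=0,\qquad|\Delta'(0)|=\delta\langle\zeta,w\rangle\lambda_a\,\omega\ge\frac{\delta\omega}{8M^2}.$$
By (2), each $\theta_b$ multiplies a matrix of rank at most one, so $\Delta$ is affine in each $\theta_b$. It follows that
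$$\widetilde\Delta(\tau)=\Delta(\tau)\prod_b(1+\tau\delta\sigma_b)$$
is a polynomial of degree at most $M$, with $\widetilde\Delta'(0)=\Delta'(0)$. Bernstein's inequality gives $|\widetilde\Delta'(0)|\le M\max_{[-1,1]}|\widetilde\Delta|$. The product over $b$ is at most $2$. Thus some $\tau\in[-1,1]$ satisfies $|\Delta(\tau)|\ge\beta\omega$.

Update $W$ with this $\tau$ and answer the query. Add $v$ to $V$, add $\xi$ to $E$, and insert $w$ into $U$. The invariants are preserved.

*Step 4: conclusion.* After the last query, discard the blocks that are not open for $V+E$. At least $T/2$ targets remain, and $\omega\ge2^{-T}\beta^N$. By Hadamard's inequality, one of them satisfies
$$\|P_V^\perp y_t\|\ge\tfrac14\beta^{2N/T}.$$
Apply Step 2 to its block, with $v$ the normalized vector $P_V^\perp y_t$ and $\tau=1$. By (3), two matrices consistent with all answers have solutions at distance at least $\delta\beta^{2N/T}/(24M)$. The output misses one of them by half this distance, which is at least $\frac13\beta^{1+2N/T}$. □

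### 4.3 Realization as an optimization problem

The factor $\beta$ does not depend on $D$, $T$ or $N$. Its polynomial dependence on $M$ is harmless, because $\delta$ will be exponentially small in $M^{1/p}$.

**Proposition 4.4.** *Let $d\ge p+4$. If a batch algorithm reaches accuracy $e^{-L}$ on $T$ targets with $N$ queries, then*
$$N>cTd\qquad\text{or}\qquad L\le K\Big(1+\frac NT\Big)\Big(1+\Big(\frac Nd\Big)^{1/p}\Big).$$

*Proof.* Let $r$ be the least positive integer with $r^pD\ge44N$, and put $M=r^p$. If $M>T$, then $r\ge2$ and $T<M<44\cdot2^pN/D$, which is the first alternative.

Otherwise, set
$$s=\max\{1,\lfloor\min(T,N)/M\rfloor\},\qquad T'=Ms .$$
Then $\min(T,N)/2\le T'\le T$ and $T'\le\max(M,N)$. Since $D\ge4$, we have $MD\ge3T'+11N$.

Index the blocks by $a\in\{1,\dots,r\}^p$. Put $t_j=j/(2r\sqrt p)$ and $x^a=(t_{a_1},\dots,t_{a_p})$. The polynomial
$$\pi_a(x)=\prod_{i=1}^p\ \prod_{j\ne a_i}\frac{x_i-t_j}6$$
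has $\ell=p(r-1)$ affine factors, each of modulus at most $1/2$ when $\max_i|x_i|\le2$. It vanishes at $x^b$ for $b\ne a$. From $(j-1)!\,(r-j)!\ge(r-1)!/2^{r-1}$ we obtain
$$\gamma:=\min_a|\pi_a(x^a)|\ge e^{-Kr}.$$
Set $\alpha_a=\gamma/(\sqrt M\,\pi_a(x^a))$, so that $\sum_a\alpha_a^2\le1$.

Let $X$ be the orthogonal sum of $\mathbb R^d$ and $2\ell+2$ copies of $H$. The operator $B(x)$ acts along the chain
$$H^0\to H^1\to\dots\to H^\ell\xrightarrow{\ \eta W\ }\widetilde H^\ell\to\dots\to\widetilde H^0 .$$
On each side, the $j$-th unmarked arrow multiplies block $a$ by the $j$-th factor of $\pi_a(x)$. Let $G\mu$ have component $\mu$ in $\mathbb R^d$ and component $(\alpha_ay)_a$ in $H^0$. Let $C$ return the $\mathbb R^d$ component plus $(0,\sum_a\alpha_a\tilde u_a)$, where $\tilde u$ is the component in $\widetilde H^0$.

With $A=I-B$ and $W_{ab}$ denoting the blocks of $W$, we obtain
$$\Psi(x)\mu=\Big(0,\ \eta\sum_{a,b}\alpha_a\alpha_b\,\pi_a(x)\pi_b(x)\,W_{ab}\,y\Big).$$
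Lemma 4.1 applies whenever $\|W\|\le1$.

Choose the targets $(x^a,e_j/2)$ for all $a$ and $1\le j\le s$, repeating some if $T'<T$. Their minimizers are
$$\big(x^a,\ (I+\delta W_{aa})^{-1}e_j/2\big),\qquad\delta=\eta\gamma^2/M .$$
The chain crosses $W$ once. By forward or backward substitution, every query can therefore be answered from one product with $W$ or $W^T$.

Proposition 4.3 applies with $\beta\ge e^{-Kr}$ and yields $L\le Kr(1+N/T')$. Finally, $N/T'\le2\max(1,N/T)$ and $r\lesssim1+(N/d)^{1/p}$. □

## 5 A lower bound in the superlinear regime

Proposition 4.4 gives no information beyond about $d$ queries per target, which is where Newton steps become affordable. We now bound what can be achieved there.

**Proposition 5.1.** *Let $d\ge p$. If an offline/online algorithm with budgets $n$ and $k$ reaches accuracy $e^{-L}$, then*
$$L\le\big(1+(n/d)^{1/p}\big)\,(2d)^{K(1+k/d)}.$$

The proof combines two classical ideas: a hidden chain of directions [11], and a perturbation that vanishes on all past queries [3]. A chain resists about $d$ queries. We then move the minimizer in the variable $x_1$, which allows a new chain to be hidden.

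We need one polynomial estimate. Let $\chi$ have $j$ variables, degree at most $r$ in each, and a coefficient vector of Euclidean norm one. On every cube of side $\lambda$ contained in $[-1,1]^j$,
$$\max|\chi|\ge(\lambda/10)^{jr}.\tag{4}$$
Indeed, the maximum on the unit torus is at least one by Parseval's identity. The Bernstein–Walsh inequality, applied in each variable, bounds that maximum by $(10/\lambda)^{jr}$ times the maximum on the cube.

*Proof of Proposition 5.1.*

*Step 1: the operator.* We construct $A=I-B$ in stages, from mutually orthogonal copies of $\mathbb R^d$ in a sufficiently large space $X$. Put $\rho=1/(8p)$. Stage $j$ has an index box $\mathcal I_j\subset\mathbb N_0^p$, and copies $Y^j_\nu$, $\widetilde Y^j_\nu$ for $\nu\in\mathcal I_j$. The operator $B(x)$ is the sum of three kinds of maps.

- *Edges.* For each $\nu\ne0$, fix $i$ with $\nu_i>0$. The maps $Y^j_{\nu-e_i}\to Y^j_\nu$ and $\widetilde Y^j_\nu\to\widetilde Y^j_{\nu-e_i}$ are multiplication by $\rho x_i$.
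- *Bridges.* The map $Y^j_0\to\widetilde Y^j_0$ is a matrix $W_j$ with $\|W_j\|\le\eta/2$.
- *Links.* For a unit vector $(\alpha_\nu)$, the map $(u_\nu)\mapsto\rho\sum_\nu\alpha_\nu u_\nu$ goes from $\bigoplus_\nu Y^j_\nu$ to $Y_0^{j+1}$. The transposed matrix maps $\widetilde Y_0^{j+1}$ to $\bigoplus_\nu\widetilde Y^j_\nu$.

The load $G$ places $\mu$ in $Y^0_0$ and in one isolated copy of $\mathbb R^d$. The observation $C$ adds the components in that copy and in $\widetilde Y^0_0$.

Write $\chi_j(\xi)=\sum_\nu\alpha_\nu\xi^\nu$ for the polynomial of link $j$. Summing over paths gives
$$\Psi(x)=\sum_jh_j(x)^2W_j,\qquad h_0=1,\qquad h_{j+1}(x)=\rho\,\chi_j(\rho x)\,h_j(x).$$
On $[-1,1]^p$ we have $\|B(x)\|\le\rho\sqrt p+\rho+\eta/2\le1/2$. For complex $x$ with $\max_i|x_i|\le2$ we have $|\chi_j(\rho x)|\le2$, and hence $|h_j(x)|\le4^{-j}$. Thus Lemma 4.1 applies to every such construction.

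*Step 2: adding a stage without changing past answers.* For each query, record the answer if it is a solve, and the argument if it is a product. Call the recorded vector *backward* for an adjoint query, and *forward* otherwise. A change of the $A_i$ preserves all answers if it annihilates the forward vectors and its adjoint annihilates the backward vectors.

Choose the spaces of stage $j+1$ orthogonal to all vectors recorded so far. Then only the link needs attention. We need $\sum_\nu\alpha_\nu u_\nu=0$ for the $Y^j$ components of each forward vector, and for the $\widetilde Y^j$ components of each backward vector. Each query answered during stage $j$ thus imposes $d$ linear conditions on $\alpha$. Earlier queries impose none.

*Step 3: the offline stage.* Take $W_0=0$ and $\mathcal I_0=\{0,\dots,r\}^p$, where $r=\lfloor(dn)^{1/p}\rfloor$. Answer the $n$ offline queries using stage $0$ alone. Since $|\mathcal I_0|>dn$, a link exists.

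By (4), there is $x^\circ\in[1/(4\sqrt p),1/(2\sqrt p)]^p$ with $|h_1(x^\circ)|\ge e^{-K(1+r)}$. Reveal the target $z=(x^\circ,0)$. The current minimizer is $z$. By Lemma 4.1, all later minimizers have norm between $1/8$ and $1$.

*Step 4: an online stage.* Let $q=\max\{0,\lfloor(D-1)/3\rfloor\}$, so that $d/(p+3)\le q+1\le d$. Each stage $j\ge1$ answers $q+1$ queries and has $\mathcal I_j=\{0,\dots,d^2\}\times\{0\}^{p-1}$.

Let $\mu^*=(x^*,y^*)$ be the minimizer before the bridge $W_j$ is added, and set
$$F(x)=I+\sum_{i<j}h_i(x)^2W_i,\qquad\delta=\tfrac14\eta\,h_j(x^*)^2,\qquad\ell_j=1+\log\frac1{|h_j(x^*)|}.$$
We take $W_j=\frac14\eta F(x^*)S_\tau$, where $0\le\tau\le1$ and
$$S_\tau=\sum_{i<q}v_{i+1}v_i^T+\tau\,\tilde v_qv_q^T+\sum_{i<q}\tilde v_i\tilde v_{i+1}^T .$$
Here $v_0=\mu^*/\|\mu^*\|$ and $\tilde v_0=e_1$. The other $2q$ vectors are orthonormal, lie in $\{0\}\times\mathbb R^D$, and are orthogonal to $v_0$.

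It follows that $\|S_\tau\|\le1$ and $\|W_j\|\le\eta/2$. By induction, every bridge has range in $\operatorname{span}\{e_1\}\oplus\mathbb R^D$. The coordinates $x_2,\dots,x_p$ of the minimizer therefore never change.

For $i\le q$, the $i$-th query requires one product of $S_\tau$ or $S_\tau^T$ with a known vector $w_i$. At that moment, choose $v_i$ and $\tilde v_i$ orthogonal also to $w_1,\dots,w_i$. This is possible because $3i+1\le D$. The answer then depends neither on later chain vectors nor on $\tau$.

Now receive query $q+1$, but postpone its answer. The $Y^j$ components of a forward solve do not depend on the bridge, and neither do the $\widetilde Y^j$ components of an adjoint solve. All conditions of Step 2 are therefore already known. There are at most $d^2$ of them, so we can fix $\chi_j$ before choosing $\tau$.

*Step 5: moving the minimizer.* Put $F_\tau=F+h_j^2W_j$. Let $\mu(\tau)=(x(\tau),y(\tau))$ be the corresponding minimizer. It is continuous in $\tau$, by the contraction in Lemma 4.1. We compare it with
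$$\bar\mu(\tau)=F_\tau(x^*)^{-1}z=(I+\delta S_\tau)^{-1}\mu^* .$$
The chain leads from $v_0$ to $e_1$ in $2q+1$ steps, so the Neumann series gives
$$\bar\mu_1(\tau)-x_1^*=\frac{\|\mu^*\|\,\tau(-\delta)^{2q+1}}{1-\tau(-\delta)^{2q+1}\,v_0^Te_1}.$$
For $\tau=0$, the $x$ component of $\bar\mu(0)$ is $x^*$, and hence $\mu(0)=\bar\mu(0)$. For $\tau=1$, the Lipschitz continuity of $x\mapsto F_1(x)^{-1}z$ gives $\|\mu(1)-\bar\mu(1)\|\le K|x_1(1)-x_1^*|$. Consequently
$$|x_1(1)-x_1(0)|\ge c\,\delta^{2q+1}.\tag{5}$$

In the other direction, $\|\mu(\tau)-\mu^*\|\le2\|F_\tau(x^*)\mu^*-z\|\le\eta\,h_j(x^*)^2$. Since $|\partial_1h_j|\le1$ on $[-1,1]^p$, this implies $|h_j(x(\tau))|\ge|h_j(x^*)|/2$.

By (4), (5) and continuity, some $\tau\in[0,1]$ satisfies
$$|\chi_j(\rho x(\tau))|\ge(c\,\delta^{2q+1})^{d^2}.$$
Fix this $\tau$, answer the postponed query, and add stage $j+1$. The last two estimates give $\ell_{j+1}\le Kd^3\ell_j$.

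*Step 6: conclusion.* Step 3 gives $\ell_1\le Kd^2(1+(n/d)^{1/p})$. After padding with dummy queries, the $k$ online queries fill at most $1+(p+3)k/d$ stages.

Add one more stage $j$, in which no query is made. Both $\tau=0$ and $\tau=1$ give admissible problems consistent with all answers. By (5), their minimizers are at distance at least $e^{-Kd\ell_j}$. Hence $L\le Kd\ell_j$, and the recursion for $\ell_j$ proves the claim. □

## 6 Break-even between offline and online costs

*Proof of Theorem 2.1.* The upper bounds are Proposition 3.3. For the lower bound, let $k=k(n,\varepsilon)$. We first show that
$$\min(\Lambda,d)\lesssim1+k.\tag{6}$$
This is trivial if $d<p+4$ or $k\ge d$. Otherwise, run the offline stage once and the online stage on $T=\lceil(n+1)/(k+1)\rceil$ targets. The resulting batch algorithm uses $N=n+Tk$ queries, where
$$N\le T(2k+1),\qquad N\le2n+d .$$
Proposition 4.4 gives either $d\lesssim1+k$ or $L\lesssim(1+k)m$. This proves (6), and with it the case $\Lambda\le d$.

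For $\Lambda\ge d$, Proposition 5.1 and (6) give $g_d(\Lambda)\lesssim d+k\lesssim1+k$. □

*Proof of Theorem 2.2.* Let $N=N(T,\varepsilon)$, and expand the product in Proposition 4.4. For $L\ge L_0$, either $N\gtrsim Td$, or one of
$$\frac NT,\qquad\Big(\frac Nd\Big)^{1/p},\qquad\frac{N^{1+1/p}}{Td^{1/p}}$$
is at least $cL$. In each case $N\gtrsim N_*$.

For the upper bound, we use $N\le n+Tk(n,\varepsilon)$ with three choices of $n$.

- The choice $n=0$ gives $N\lesssim T\min\{L,\ d(1+\log L/\log d)\}$.
- The choice $n=\lceil KdL^p\rceil$ gives $N\lesssim dL^p$.
- The choice $n=\lceil(TL)^{p/(p+1)}d^{1/(p+1)}\rceil$ gives $T\Lambda\le n$. If $\Lambda\ge1$, then $k\lesssim\Lambda$ and $N\lesssim n$. If $\Lambda<1$, then $n\gtrsim dL^p$, and the previous choice already gives $N\lesssim n$. □

**Remark 6.1.** Since $g_d(\Lambda)\to\infty$ uniformly in $d$, a purely reduced online stage needs $n\asymp dL^p$ for large $L$. Take $L=d$ and $T=d^p$, with $d$ large. A purely reduced online stage, independent high-fidelity optimizations, and one high-fidelity Hessian per target then each cost of order $d^{p+1}$ queries. The optimum is of order $d^{\,p+1/(p+1)}$. For $p=1$, the cost falls from $d^2$ to $d^{3/2}$, and no deterministic algorithm in our model improves on this order.

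**Remark 6.2.** For fixed $d$, as in the examples of [10], Theorem 2.1 reads $1+k\asymp1+\log\Lambda$. A budget of $k$ online queries thus reduces the offline budget by a factor of at most $e^{K(1+k)}$.

**Remark 6.3.** When $n\ge Kd$, Sect. 3 uses (A3) only through the growth condition $J_z(\mu)-J_z(\hat\mu)\ge\|\mu-\hat\mu\|^2/(2\kappa)$ on $\mathcal P$. In that range, Theorem 2.1 also holds for the larger class of possibly nonconvex functionals satisfying this condition.

## 7 Conclusions

We have determined the worst-case trade-off between offline and online queries for strongly convex tracking problems with a coercive operator that is affine in a fixed number of parameters. With fewer than about $d$ online queries, the number of correct digits is of order $(1+k)(1+(n/d)^{1/p})$. Beyond that point, it grows by a power of $2d$ for every group of about $d$ queries. A reduced basis with first-order corrections, followed by Newton steps with a frozen Hessian, attains both rates.

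For batch algorithms, our bounds differ by a factor of at most $1+\log L/\log d$, so they need not match when $L$ exceeds every power of $d$. We have not treated randomized algorithms, the subclass of self-adjoint operators, the dependence of the constants on $p$, or the cost of the reduced computations.
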